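\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\cone}{\mathcal{C}}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\tf}{tf}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\spf}{sf}

\def\x{\mathbf x}
\def\y{\mathbf y}
\def\w{\mathbf w}
\def\e{\mathbf e}
\def\bb{\mathbf b}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]

\title{On the cp-rank of an arbitrary graph}
\author{Claude}
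\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The cp-rank of a graph is the largest cp-rank of a completely positive matrix with that graph. By a theorem of Drew, Johnson and Loewy, it equals the number of edges if the graph is connected, triangle free and not a tree. We show that for \emph{every} graph on $n$ vertices it equals the number of edges up to an error $o(n^2)$. The worst error is $n^2\rho(n)^{1+o(1)}$, where $n^2\rho(n)$ is the extremal function of the Ruzsa--Szemer\'edi problem. We also prove a local bound, valid for sparse graphs as well: the cp-rank falls short of the number of edges by at most $13\sum 1/(t(e)+1)$, summed over the edges $e$ that lie in $t(e)\ge1$ triangles. This bound is best possible up to the value of the constant.
\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric matrix that can be written as
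\begin{equation}\label{eq:dec}
A=\sum_{i=1}^p \bb_i\bb_i^T,\qquad \bb_i\ge 0 .
\end{equation}
Then $A$ is called \emph{completely positive}, (\ref{eq:dec}) is a \emph{cp-decomposition} of $A$, and the least possible $p$ is the \emph{cp-rank} $\cpr(A)$. The positions of the nonzero off-diagonal entries of $A$ are the edges of a graph $G(A)$. The \emph{cp-rank of a graph} $G$ is
\[
\cpr(G)=\max\{\cpr(A)\mid A \text{ is completely positive},\ G(A)=G\}.
\]
For the complete graph this is $p_n$, the largest cp-rank in order $n$.

Drew, Johnson and Loewy \cite{DJL} proved that $\cpr(G)=|E(G)|$ when $G$ is connected, triangle free and not a tree. Such a graph has at most $\lfloor n^2/4\rfloor$ edges, and their conjecture, the DJL conjecture, was that $p_n=\lfloor n^2/4\rfloor$ for $n\ge4$. It holds for $n=5$ \cite{LT,SBJS}. Shaked-Monderer \cite{SM6} verified the bound for the $6\times6$ matrices that are orthogonal to an exceptional extremal copositive matrix, by reducing the question to the cp-ranks of certain small graphs. For $n\ge7$ the conjecture was refuted by Bomze, Schachinger and Ullrich \cite{BSU1,BSU2}, who obtained $p_n=n^2/2+O(n^{3/2})$. The error term was lowered to $O(n\log\log n)$ by Schachinger \cite{Sch}, and recently to $O(n)$ by Lavi \cite{Lavi}.

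Much less is known about the graphs between the triangle free ones and the complete ones. Let $\tf(G)$ be the largest number of edges in a triangle free subgraph of $G$. To our knowledge, the best estimates available for a general graph on $n$ vertices are essentially
\[
\tf(G)\le \cpr(G)\le |E(G)|+n ,
\]
and for dense graphs the two sides can differ by a factor close to $2$. The lower bound was studied in \cite{SMgraph}, where the question of when it is attained was raised. It is attained by wheels, and by connected outerplanar graphs with $\tf(G)\ge n$. The lower bounds on $p_n$ do not carry over to other graphs, since deleting edges may decrease the cp-rank.

In this paper we show that the number of edges is asymptotically the correct value for all dense graphs, and we identify the error term. Call a graph \emph{locally linear} if each of its edges lies in exactly one triangle, and let $\rs(n)$ be the largest number of triangles in a locally linear graph on $n$ vertices. Estimating $\rs(n)$ is the $(6,3)$-problem of Ruzsa and Szemer\'edi \cite{RS}, who proved that $\rs(n)=o(n^2)$ and that $\rs(n)=n^{2-o(1)}$. Our first result is:

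\begin{theorem}\label{thm:global}
There is an absolute constant $c$ such that for every $n\ge3$,
\[
\rs(n)-n\ \le\ \max_{|V(G)|=n}\Bigl|\,|E(G)|-\cpr(G)\Bigr|\ \le\ \rs(n)\exp\left(c\sqrt{\log\frac{n^2}{\rs(n)}}\,\right).
\]
In particular, $\cpr(G)=|E(G)|+o(n^2)$ uniformly over all graphs on $n$ vertices, and the error term is not $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.
\end{theorem}

Thus, with $\rho(n)=\rs(n)/n^2$, the worst error is $n^2\rho(n)^{1+o(1)}$. The second result says which edges are responsible for the error: those that lie in a triangle, but not in many. Denote by $t(e)$ the number of triangles of $G$ that contain the edge $e$.

\begin{theorem}\label{thm:local}
\begin{itemize}
\item[{\rm(a)}] Every graph $G$ satisfies
\[
\cpr(G)\ \ge\ |E(G)|-13\sum_{e:\ t(e)\ge1}\frac1{t(e)+1}\,.
\]
\item[{\rm(b)}] For every integer $t\ge1$ there are graphs $G$, with arbitrarily many edges, in which $t(e)=t$ for every edge $e$ and
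\[
\cpr(G)\le\left(1-\frac1{5t}\right)|E(G)| .
\]
\end{itemize}
\end{theorem}

No density assumption is made in part (a). For a triangle free graph the sum is empty, and we get the lower bound of \cite{DJL}. For the complete graph we get $p_n=n^2/2+O(n)$, with a weaker constant than in \cite{Lavi}. The same linear error term now follows for all chordal graphs, and for all graphs of minimum degree at least $(\frac12+\varepsilon)n$ with $\varepsilon>0$ fixed. Theorem \ref{thm:global} also gives the edge density at which the DJL bound breaks down, and an asymptotic answer to the question of \cite{SMgraph} for dense graphs.

Both lower bounds rest on the method of \cite{BSU1,BSU2}, which uses copositive matrices with finitely many zeros. We require copositivity only on the cliques of the graph, and choose the matrix by labeling the vertices at random. For Theorem \ref{thm:local}(a) the matrix is a version of the one found by Lavi, and the new step is a rank estimate that works in any graph. Section 2 collects the known results that we use. The theorems and their consequences are proved in Section 3.

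\section{Preliminaries}

\subsection{Notation and terminology}

We write $\sym_n$ for the real symmetric matrices of order $n$, with $\langle A,B\rangle=\trace(AB)$. Vectors are set in bold, $\e_i$ is a standard basis vector, and $\supp\x=\{i\mid x_i\ne0\}$. The principal submatrix of $M$ on an index set $\sigma$ is $M[\sigma]$, and $\x[\sigma]$ is the corresponding subvector. Logarithms are natural, and $\cpr(0)=0$.

Graphs are finite and simple, with vertex set $\{1,\dots,n\}$, and subgraphs need not be induced. A \emph{clique} is a nonempty set of pairwise adjacent vertices, not necessarily maximal. The complete tripartite graph with parts of size $t$ is $K_{t,t,t}$. For a triangle $T$ of $G$, let $\chi_T\in\R^{E(G)}$ be the indicator vector of its three edges. The \emph{rank} of a family $\mathcal T$ of triangles is the dimension of the span of the vectors $\chi_T$, $T\in\mathcal T$.

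For a set of edges $Y$, let $\spf(Y)$ be the largest size of a forest contained in $Y$. The real cycle space of $Y$ has dimension $|Y|-\spf(Y)$. By considering each component separately,
\begin{equation}\label{eq:forest}
|Y|\le \tfrac12\spf(Y)\bigl(\spf(Y)+1\bigr).
\end{equation}

\subsection{The cp-rank of a graph}

Let $\cp(G)$ be the set of completely positive matrices whose graph is a spanning subgraph of $G$. Every nonzero vector in a cp-decomposition of such a matrix is supported on a clique of $G$. The set $\cp(G)$ is a closed convex cone of dimension $|E(G)|+n$, so Carath\'eodory's theorem gives
\begin{equation}\label{eq:upper}
\cpr(G)\le |E(G)|+n .
\end{equation}
The vectors in (\ref{eq:dec}) satisfy $\sum_i\|\bb_i\|^2=\trace A$. Compactness therefore yields the following standard fact (see \cite{BS}).

\begin{proposition}\label{pro:closed}
For every $p$, the completely positive matrices of cp-rank at most $p$ form a closed subset of $\sym_n$.
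\end{proposition}

The next result is \cite[Lemma 3.2]{SMgraph}. It follows from the previous one by adding a small multiple of $\sum_{uv\in E(G)}(\e_u+\e_v)(\e_u+\e_v)^T$.

\begin{proposition}\label{pro:mono}
Every $A\in\cp(G)$ has $\cpr(A)\le\cpr(G)$. Hence $\cpr(F)\le\cpr(G)$ for every subgraph $F$ of $G$.
\end{proposition}

\subsection{Copositive matrices with finitely many zeros}

A matrix $M\in\sym_n$ is \emph{copositive} if its quadratic form is nonnegative on $\R^n_+$. Its \emph{zeros} are the nonzero $\w\in\R^n_+$ at which the form vanishes. The following is \cite[Lemma 2.4]{DDGH}.

\begin{proposition}\label{pro:zero}
If $\w$ is a zero of a copositive matrix $M$ and $\sigma=\supp\w$, then $M[\sigma]$ is positive semidefinite and $M[\sigma]\w[\sigma]=0$.
\end{proposition}

Place the indices $1,\dots,n$ on the unit circle \emph{in general position}, that is, with no two of them equal or antipodal. Let $d_{ij}\in(0,\pi)$ be the length of the shorter arc between $i$ and $j$. A triple $\{i,j,k\}$ is \emph{surrounding} if its convex hull contains the center, or equivalently, if the antipode of $k$ lies on the shorter arc between $i$ and $j$. In that case the three shorter arcs cover the circle, and $d_{ij}+d_{jk}+d_{ki}=2\pi$.

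The next proposition is due to Lavi \cite[Lemma 3.1 and Proposition 3.4]{Lavi}, who states it for the vertices of a regular polygon of odd order. We need it for arbitrary points, and therefore include his argument, adapted to that setting.

\begin{proposition}\label{pro:circle}
For any placement in general position there are a copositive $M\in\sym_n$ with unit diagonal, and numbers $s_{ij}=s_{ji}>0$, such that the zeros of $M$ are exactly the positive multiples of the vectors
\[
\w_T=s_{jk}\e_i+s_{ki}\e_j+s_{ij}\e_k,\qquad T=\{i,j,k\}\text{ surrounding}.
\]
\end{proposition}

\begin{proof}
Take $\varepsilon>0$ so small that $2\pi\varepsilon<(1+3\varepsilon)d_{ij}<\pi$ for all $i\ne j$. Set $m_{ii}=1$, and for $i\ne j$ set
\[
\varphi_{ij}=(1+3\varepsilon)d_{ij}-2\pi\varepsilon,\qquad m_{ij}=\cos\varphi_{ij},\qquad s_{ij}=\sin\varphi_{ij}.
\]
Then $s_{ij}>0$ and
\begin{equation}\label{eq:strict}
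m_{ij}>\cos\bigl((1+3\varepsilon)d_{ij}\bigr).
\end{equation}
If $T=\{i,j,k\}$ is surrounding, then $\varphi_{ij}+\varphi_{jk}+\varphi_{ki}=2\pi$. So $M[T]$ is the Gram matrix of the planar unit vectors with arguments $0$, $\varphi_{ij}$, $\varphi_{ij}+\varphi_{jk}$. It is positive semidefinite of rank $2$, and $\w_T[T]$ spans its nullspace.

Let $\x$ minimize $\x^TM\x$ over the standard simplex, and let $\sigma=\supp\x$. It suffices to show that either $\x^TM\x>0$ or $\sigma$ is a surrounding triple. Indeed, $M$ is then copositive, and every normalized zero is a minimizer.

If $\sigma$ contains no surrounding triple, it lies in an open half circle, so $d_{ij}=|\theta_i-\theta_j|$ on $\sigma$ for suitable real $\theta_i$. By (\ref{eq:strict}), $M[\sigma]$ is the sum of the Gram matrix with entries $\cos((1+3\varepsilon)(\theta_i-\theta_j))$ and a matrix with zero diagonal and positive off-diagonal entries. Hence $\x^TM\x>0$ (when $|\sigma|=1$ the value is $1$).

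Suppose that $\sigma$ contains a surrounding triple $T=\{i,j,k\}$ and a further point $l$. The antipode of $l$ lies on one of the three shorter arcs of $T$, say the one between $i$ and $j$. Then $T'=\{i,j,l\}$ is surrounding, and $d_{kl}=|d_{jk}-d_{jl}|$. Consider the Gram matrix of the unit vectors with arguments $0$, $\varphi_{ij}$, $\varphi_{ij}+\varphi_{jk}$, $\varphi_{ij}+\varphi_{jl}$. It annihilates $\w_T[T\cup T']$, and it agrees with $M[T\cup T']$ except at the pair $kl$, where its entry is $\cos((1+3\varepsilon)d_{kl})$. By (\ref{eq:strict}), $\w_T^TM\w_{T'}>0$. Scale $\w_T$ and $\w_{T'}$ to have coordinate sum $1$, and let $\y$ be their difference. Then $\y^TM\y<0$, and both $\x+\delta\y$ and $\x-\delta\y$ are in the simplex for small $\delta>0$. One of them has a smaller value than $\x$, a contradiction.
\end{proof}

\subsection{Locally linear graphs}

Let $\ell(G)$ be the largest number of triangles in a locally linear subgraph of $G$. Thus $\ell(G)\le\rs(n)$. The following facts are from \cite{RS}; the first uses Behrend's progression free sets \cite{Beh}, and the last is the triangle removal lemma.

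\begin{proposition}\label{pro:RS}
\begin{itemize}
\item[{\rm(a)}] There is a constant $c_0$ such that $\rs(n)\ge n^2\exp(-c_0\sqrt{\log n})$ for all $n\ge3$.
\item[{\rm(b)}] $\rs(n)=o(n^2)$.
\item[{\rm(c)}] A graph with $n$ vertices and $o(n^3)$ triangles can be made triangle free by deleting $o(n^2)$ edges.
\end{itemize}
\end{proposition}

\section{Proofs of the main results}

Call $M\in\sym_n$ \emph{$G$-copositive} if $M[\sigma]$ is copositive for every clique $\sigma$ of $G$. Equivalently, $\langle M,A\rangle\ge0$ for every $A\in\cp(G)$. A \emph{$G$-zero} of $M$ is a vector $\w\ge0$ whose support is a clique of $G$ and which satisfies $\w^TM\w=0$. We begin with the graph version of \cite[Lemma 2.1]{BSU1}.

\begin{observation}\label{ob:finite}
Let $M$ be $G$-copositive, and suppose that up to scaling it has finitely many $G$-zeros $\w_1,\dots,\w_k$. Then
\[
\cpr(G)\ge\dim\operatorname{span}\{\w_1\w_1^T,\dots,\w_k\w_k^T\}.
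\]
\end{observation}

\begin{proof}
Let $p$ be this dimension. The cone generated by the matrices $\w_i\w_i^T$ is not covered by finitely many subspaces of dimension less than $p$. So it contains a matrix $A$ which is not in the span of fewer than $p$ of them. We have $A\in\cp(G)$ and $\langle M,A\rangle=0$. Hence every nonzero vector in a cp-decomposition of $A$ is a $G$-zero of $M$, and $\cpr(A)\ge p$. Now apply Proposition \ref{pro:mono}.
\end{proof}

\subsection{A lower bound in terms of triangles}

The first lemma turns the problem into one about incidence vectors.

\begin{lemma}\label{lem:rank}
Place the vertices of $G$ on the circle in general position. Let $\mathcal T$ be the family of surrounding triangles of $G$, and let $E_0$ be the set of edges with $t(e)=0$. Then $\cpr(G)\ge|E_0|+\rank\mathcal T$.
\end{lemma}

\begin{proof}
In the matrix of Proposition \ref{pro:circle}, change the entries at the edges of $E_0$ to $-1$. A clique that contains an edge of $E_0$ consists of that edge alone. The new matrix is therefore $G$-copositive. Its $G$-zeros are the positive multiples of $\w_T$, $T\in\mathcal T$, and of $\e_u+\e_v$, $uv\in E_0$.

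Consider the linear map that sends $A\in\sym_n$ to $(s_{uv}a_{uv})_{uv\in E(G)}$. For $T=\{i,j,k\}$ it sends $\w_T\w_T^T$ to $s_{ij}s_{jk}s_{ki}\,\chi_T$. For $uv\in E_0$ it sends $(\e_u+\e_v)(\e_u+\e_v)^T$ to a positive multiple of the indicator vector of $uv$. These images span a space of dimension $|E_0|+\rank\mathcal T$, and Observation \ref{ob:finite} completes the proof.
\end{proof}

We estimate the rank by a second moment argument, in the spirit of the rank bounds for design matrices in \cite{BDWY}.

\begin{lemma}\label{lem:corank}
Let $\mathcal T$ be a family of triangles whose edges all belong to a set $E_1$. For $e\in E_1$, let $\omega_e>0$ be arbitrary, let $N_e$ be the number of triangles of $\mathcal T$ that contain $e$, and let $F_e$ be the set of the other edges of these triangles. Then
\begin{equation}\label{eq:corank}
|E_1|-\rank\mathcal T\le\sum_{e\in E_1}\frac1{(N_e+1)^2}\Bigl(1+\sum_{f\in F_e}\frac{\omega_f}{\omega_e}\Bigr).
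\end{equation}
\end{lemma}

\begin{proof}
Give $\R^{E_1}$ the inner product in which the indicator vectors $\chi_e$ of the edges are orthogonal and $\|\chi_e\|^2=\omega_e$. Let $U$ be the span of the $\chi_T$, $T\in\mathcal T$. The trace of the orthogonal projection onto $U^\perp$ is
\[
|E_1|-\dim U=\sum_{e\in E_1}\dist(\chi_e,U)^2/\omega_e .
\]
Two different triangles through $e$ have no other common edge. Hence the vector
\[
\chi_e-\frac1{N_e+1}\sum_{T\in\mathcal T,\ T\supset e}\chi_T
\]
has the entry $1/(N_e+1)$ at $e$, the entry $-1/(N_e+1)$ at each $f\in F_e$, and zeros elsewhere. Its norm is an upper bound on $\dist(\chi_e,U)$, and (\ref{eq:corank}) follows.
\end{proof}

An edge whose ends are close on the circle lies in few surrounding triangles. With equal weights, such edges would cost a logarithmic factor. We avoid this by giving them larger weights.

\begin{proof}[Proof of Theorem \ref{thm:local}{\rm(a)}]
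Place the vertices on the circle independently and uniformly at random. With probability $1$ they are in general position. For $e=uv$ put $x_e=d_{uv}/\pi$, which is uniform on $(0,1)$, and put $\omega_e=x_e^{-1/2}$. Let $\mathcal T$ be the family of surrounding triangles of $G$, and let $E_1=\{e\mid t(e)\ge1\}$. By Lemmas \ref{lem:rank} and \ref{lem:corank}, it suffices to show that the term of $e$ in (\ref{eq:corank}) has expectation at most $13/(t(e)+1)$.

Fix $e=uv\in E_1$, write $t=t(e)$ and $N=N_e$, and condition on the positions of $u$ and $v$, with $x_e=x$. A common neighbor $z$ forms a surrounding triangle with $e$ if and only if it falls in a certain arc of length $\pi x$. So $N$ is binomial with parameters $t$ and $x/2$. Condition further on which common neighbors fall in this arc. For each such $z$, both $x_{uz}$ and $x_{vz}$ are uniform on $(1-x,1)$, so each of $\omega_{uz}$, $\omega_{vz}$ has mean
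\[
\frac1x\int_{1-x}^1\frac{dy}{\sqrt y}=\frac2{1+\sqrt{1-x}} .
\]
Given $x$ and $N$, the term of $e$ thus has expectation
\begin{equation}\label{eq:two}
\frac1{(N+1)^2}+\frac N{(N+1)^2}\cdot\frac{4\sqrt x}{1+\sqrt{1-x}} .
\end{equation}

For $0\le j\le t$, the unconditional probability that $N=j$ is
\[
2\int_0^{1/2}\binom tj p^j(1-p)^{t-j}\,dp\ \le\ 2\int_0^{1}\binom tj p^j(1-p)^{t-j}\,dp=\frac2{t+1}.
\]
So the first summand in (\ref{eq:two}) has expectation at most $\pi^2/(3(t+1))$. For the second summand we use
\[
\mathbb E\left[\frac N{(N+1)^2}\,\Big|\,x\right]\le\mathbb E\left[\frac1{N+1}\,\Big|\,x\right]=\frac{1-(1-x/2)^{t+1}}{(t+1)x/2}\le\frac2{(t+1)x}.
\]
With the substitution $x=\sin^2\theta$, its expectation is at most
\[
\frac8{t+1}\int_0^1\frac{dx}{\sqrt x\,(1+\sqrt{1-x})}=\frac{16}{t+1}\int_0^{\pi/2}\frac{\cos\theta}{1+\cos\theta}\,d\theta=\frac{8\pi-16}{t+1}.
\]
Since $\pi^2/3+8\pi-16<13$, the proof is complete.
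\end{proof}

\subsection{A lower bound in terms of locally linear subgraphs}

For Theorem \ref{thm:global} we must also deal with the edges that lie in few triangles. Call an edge $e$ of $G$ \emph{$k$-light} if $t(e)<k$, and call a triangle \emph{$k$-light} if it has a $k$-light edge. We would like to destroy the light triangles by deleting a few edges, but a deletion may create new light edges. The next construction is not affected by this.

\begin{lemma}\label{lem:colors}
Let $r\ge2$ be an integer, and let $X\subseteq E(G)$ contain an edge of every $r^4$-light triangle of $G$. Then
\[
\cpr(G)\ge\left(1-\frac4r\right)|E(G)|-|X| .
\]
\end{lemma}

\begin{proof}
Label the vertices independently by subsets of $\{1,\dots,r\}$. With probability $1-1/r$ a vertex is \emph{ordinary} and gets a uniformly chosen singleton. Otherwise it is an \emph{anchor} and gets a uniformly chosen pair. Each particular pair has probability at least $2/r^3$. An edge is \emph{proper} if its ends are ordinary and have different labels. A proper edge is \emph{anchored} if its ends have a common neighbor in $G$ labeled by the union of their labels.

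An edge fails to be proper with probability at most $3/r$. If $t(e)\ge r^4$, then $e$ is proper but not anchored with probability at most
\[
(1-2/r^3)^{r^4}\le\exp(-2r)\le1/r .
\]
So we may fix a labeling in which at most $4|E(G)|/r$ edges are of these two kinds. Define three sets of edges of $G$:
\begin{itemize}
\item $S$ consists of the anchored edges outside $X$;
\item $L$ consists of the proper, $r^4$-light edges outside $X$ that are not anchored;
\item $J$ consists of all the edges $uz$, in $X$ or not, where $u$ is ordinary, $z$ is an anchor, and the label of $u$ is contained in that of $z$.
\end{itemize}
Then $|S|+|L|\ge(1-4/r)|E(G)|-|X|$. Let $F$ be the spanning subgraph with edge set $S\cup L\cup J$.

No edge $uv\in L$ lies in a triangle $uvz$ of $F$. If $z$ were ordinary, this would be an $r^4$-light triangle with no edge in $X$. If $z$ were an anchor, $uv$ would be anchored.

Let $M$ have diagonal entry $1$ at the ordinary vertices and $2$ at the anchors, entry $-1$ at the edges of $L\cup J$, and zeros elsewhere. A clique of $F$ with no anchor is either an edge $uv\in L$, where the form of $M$ is $(x_u-x_v)^2$, or has all its edges in $S$, and then $M$ restricts to the identity. Any other clique of $F$ has exactly one anchor $z$. Its remaining vertices have different labels contained in the label of $z$, so there are at most two of them, $u$ and $v$. If both are present, then $uv\in S$. On such a clique the form is
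\[
(x_u-x_z)^2+(x_v-x_z)^2,
\]
where a missing variable is read as $0$.

Hence $M$ is $F$-copositive. Up to scaling, its $F$-zeros are $\e_u+\e_v$ for $uv\in L$, and $\e_u+\e_v+\e_z$ for the triangles $uvz$ of $F$ that contain an anchor. The support of each of them contains exactly one edge of $S\cup L$, and every edge of $S\cup L$ occurs in this way. By Observation \ref{ob:finite} and Proposition \ref{pro:mono}, $\cpr(G)\ge\cpr(F)\ge|S|+|L|$.
\end{proof}

The next two lemmas provide a small set $X$. They are modeled on Lemmas 3.2 and 3.1 of Fox and Zhao \cite{FZ}, respectively. In the first one, a random map takes the place of their random vertex subset.

\begin{lemma}\label{lem:sparsify}
Suppose that a graph $H$ has $h\ge1$ triangles, and that none of its edges lies in more than $d$ triangles, where $d$ is an integer. Then
\[
\ell(H)\ge\frac h{2d}\exp\bigl(-c_0\sqrt{\log 6d}\,\bigr).
\]
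\end{lemma}

\begin{proof}
Let $R$ be a locally linear graph with $N=6d$ vertices and $\rs(N)$ triangles, and let $\psi:V(H)\to V(R)$ be a uniformly random map. Say that a triangle of $H$ \emph{survives} if it is mapped onto a triangle of $R$. This has probability $6\rs(N)/N^3$.

Given that $uvz$ survives, another triangle $uvz'$ survives only if $\psi(z')=\psi(z)$, which has probability $1/N$. Fewer than $3d$ other triangles share an edge with $uvz$. So with conditional probability at least $1/2$ none of them survives, and we then call $uvz$ \emph{isolated}.

A triangle contained in the union of the isolated triangles survives, and shares an edge with an isolated triangle, so it is equal to it. Thus this union is locally linear. The expected number of its triangles is at least
\[
\frac{3h\rs(N)}{N^3}=\frac h{2d}\cdot\frac{\rs(N)}{N^2},
\]
and Proposition \ref{pro:RS}(a) applies.
\end{proof}

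\begin{lemma}\label{lem:removal}
There is an absolute constant $c_1$ such that for every graph $G$ and every integer $k\ge2$, some set $X$ of at most $\ell(G)\exp(c_1\sqrt{\log k})$ edges contains an edge of every $k$-light triangle.
\end{lemma}

\begin{proof}
Take a maximal family of edge-disjoint $k$-light triangles, and let $X$ be the set of their edges. By maximality, every $k$-light triangle has an edge in $X$. We may assume that $X\ne\emptyset$.

Mark one $k$-light edge in each triangle of the family, and partition the vertices uniformly at random into $V_1,V_2,V_3$. With probability $2/27$, a given triangle of the family has its marked edge between $V_1$ and $V_2$ and its third vertex in $V_3$. Fix a partition in which the number $\mu$ of such triangles is at least its expectation, so that $|X|\le41\mu$. Let $H_0$ be their union. Every triangle of the tripartite graph $H_0$ has an edge between $V_1$ and $V_2$, which is a marked edge. So $H_0$ has at most $k\mu$ triangles.

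Define graphs $H_i$ recursively. Let $h_i$ be the number of triangles of $H_i$, let $d_i$ be the largest number of them on one edge, and get $H_{i+1}$ by deleting such an edge. Then $h_{i+1}=h_i-d_i$. Also $h_i\ge\mu-i$, since $H_0$ has $\mu$ edge-disjoint triangles.

Put $\lambda=3\log(2k)/\mu$. We claim that $1\le d_i\le\lambda h_i$ for some $i$. If $\mu=1$, take $i=0$. Otherwise let $j=\lfloor\mu/2\rfloor\ge\mu/3$, and note that $d_i\ge1$ for $i<j$. If $d_i>\lambda h_i$ for all $i<j$, then
\[
h_j<h_0\exp(-\lambda j)\le\frac{k\mu}{2k}=\frac\mu2,
\]
contrary to $h_j\ge\mu-j$. This proves the claim.

For this $i$ we have $h_i/d_i\ge\mu/(3\log2k)$ and $d_i\le\lambda h_0\le3k\log2k$. By Lemma \ref{lem:sparsify},
\[
\ell(G)\ge\ell(H_i)\ge\frac{|X|}{246\log2k}\exp\Bigl(-c_0\sqrt{\log(18k\log2k)}\Bigr),
\]
which gives the result for a suitable $c_1$.
\end{proof}

Lemma \ref{lem:colors}, together with Lemma \ref{lem:removal} for $k=r^4$, yields:

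\begin{corollary}\label{cor:ell}
For every graph $G$ and every integer $r\ge2$,
\[
|E(G)|-\cpr(G)\le\frac{4|E(G)|}r+\ell(G)\exp\bigl(2c_1\sqrt{\log r}\,\bigr).
\]
\end{corollary}

In particular, $\cpr(G)\ge(1-o(1))|E(G)|$ along any sequence of graphs, sparse or dense, in which $\ell(G)=o(|E(G)|)$.

\subsection{An upper bound for tripartite graphs}

The sharpness statements in both theorems come from the following lemma.

\begin{lemma}\label{lem:tripartite}
Every $A\in\cp(K_{t,t,t})$ can be written as $A=A'+D$, where $D$ is a nonnegative diagonal matrix and $A'$ is completely positive with
\[
\cpr(A')\le3t^2-\frac t{\sqrt2}\,.
\]
\end{lemma}

\begin{proof}
Let $K=K_{t,t,t}$, with parts $V_1,V_2,V_3$. The entries of $A'$ and $D$ are bounded by those of $A$. By Proposition \ref{pro:closed}, the matrices that have such a representation therefore form a closed set, and we may assume that $A$ is in the relative interior of $\cp(K)$.

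\medskip
\noindent{\bf Step 1: a supporting matrix.}
Maximize $\trace D$ over the nonnegative diagonal matrices $D$ with $A-D\in\cp(K)$, and put $A'=A-D$ for a maximizer. As a conic program in the span of $\cp(K)$, this problem is strictly feasible, and its feasible set is compact. Its dual is to minimize $\langle M,A\rangle$ over the $K$-copositive $M$ whose diagonal entries are all at least $1$. By strong duality the dual has an optimal solution $M$, and $\langle M,A'\rangle=0$. We scale $M$ by a positive diagonal congruence and $A'$ by the inverse one. This does not change $\cpr(A')$, so we may assume that $M$ has unit diagonal.

Every nonzero vector in a cp-decomposition of $A'$ is a $K$-zero of $M$. Partition the edges of $K$ into
\[
Z=\{uv\mid m_{uv}=-1\},\qquad P=\{uv\mid m_{uv}=1\},\qquad R=\{uv\mid m_{uv}^2\ne1\}.
\]
By Proposition \ref{pro:zero}, a $K$-zero $\w$ with support $\sigma$ is of one of three types.
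\begin{itemize}
\item[(i)] $|\sigma|=2$. Then $\w$ is a multiple of $\e_u+\e_v$ for some $uv\in Z$.
\item[(ii)] $|\sigma|=3$ and $\rank M[\sigma]=1$. Then $M[\sigma]$ has entries $\pm1$, and we can write $\sigma=\{a,b,c\}$ with $ab,ac\in Z$, $bc\in P$, and
\[
\w=\alpha(\e_a+\e_b)+\beta(\e_a+\e_c),\qquad\alpha,\beta>0 .
\]
These are the zeros that appear in \cite[Lemma 3.2]{SM6}.
\item[(iii)] $|\sigma|=3$ and $\rank M[\sigma]=2$. Then the adjugate of $M[\sigma]$ is $\gamma\,\w[\sigma]\w[\sigma]^T$ with $\gamma>0$. Hence $1-m_{uv}^2=\gamma w_z^2$ whenever $\sigma=\{u,v,z\}$, and the three edges of $\sigma$ are in $R$.
\end{itemize}

\noindent{\bf Step 2: a dimension count.}
Let $Y\subseteq E(K)$, and let $\tau$ be a nowhere zero function on $Y$. Say that a $K$-zero $\w$ \emph{fits} $(Y,\tau)$ if it is supported on a triangle with edges in $Y$, and there is $\gamma>0$ such that $\tau_{uv}=\gamma w_z^2$ whenever $\supp\w=\{u,v,z\}$. We claim that if $B$ is a sum of matrices $\w\w^T$ in which every $\w$ fits $(Y,\tau)$, then
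\begin{equation}\label{eq:fit}
\cpr(B)\le|Y|-\spf(Y).
\end{equation}

We pass to incidence vectors as in \cite[Lemma 4.1]{Lavi}. By Proposition \ref{pro:zero}, every $K$-zero satisfies $w_u^2=-\sum_{v\ne u}m_{uv}w_uw_v$ for all $u$. So a matrix in the span of the $\w\w^T$ is determined by its off-diagonal entries. If $\w$ fits $(Y,\tau)$ and has support $T=\{u,v,z\}$, then $\sqrt{|\tau_{uv}|}\,w_uw_v=\sqrt\gamma\,w_uw_vw_z$ has the same value on the three edges of $T$. Hence the span of the $\w\w^T$ has the same dimension as the span of the corresponding vectors $\chi_T$.

Orient the edges of $K$ from $V_1$ to $V_2$, from $V_2$ to $V_3$, and from $V_3$ to $V_1$. Every triangle becomes a directed cycle, so these vectors $\chi_T$ lie in the cycle space of $Y$. Carath\'eodory's theorem now gives (\ref{eq:fit}).

\medskip
\noindent{\bf Step 3: the zeros of types (i) and (ii).}
For $Y\subseteq Z\cup P$, let $\cone_Y$ be the convex cone generated by the matrices $\w\w^T$, where $\w$ is a $K$-zero and all the edges in $\supp\w$ belong to $Y$. Such a $\w$ is of type (i) or (ii). The cone is closed, since its generators of trace $1$ form a compact set. We show by induction on $|Y|$ that
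\begin{equation}\label{eq:induct}
\cpr(C)\le|Y|-\sqrt{|Y\cap P|/2}\qquad\text{for every }C\in\cone_Y .
\end{equation}

If $Y\cap Z=\emptyset$, then $\cone_Y=\{0\}$ and (\ref{eq:induct}) holds. Otherwise fix an edge $u_0v_0\in Y\cap Z$, and let $\w_0=\e_{u_0}+\e_{v_0}$. By Proposition \ref{pro:closed} we may assume that $C$ is in the relative interior of $\cone_Y$. Let $s$ be the largest number for which $C'=C-s\w_0\w_0^T$ is in $\cone_Y$. Then $C'$ is on the relative boundary. So there is a symmetric matrix $Q$ such that $\langle Q,\cdot\rangle$ is nonnegative on $\cone_Y$, zero at $C'$, and positive at $C$. Writing $q(\x)=\x^TQ\x$, we have $q(\w_0)>0$. Define
\[
\tau_{uv}=\begin{cases}q(\e_u+\e_v),&uv\in Y\cap Z,\\ q(\e_u-\e_v),&uv\in Y\cap P,\end{cases}
\]
and let $Y_1=\{uv\in Y\mid\tau_{uv}\ne0\}$ and $Y_0=Y\setminus Y_1$. Note that $u_0v_0\in Y_1$.

Write $C'$ as a sum of generators $\w\w^T$ of $\cone_Y$. Each of them has $q(\w)=0$. If $\w$ is of type (i), its edge is in $Y_0$. If $\w$ is of type (ii), consider the binary quadratic form
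\[
(\xi,\eta)\longmapsto q\bigl(\xi(\e_a+\e_b)+\eta(\e_a+\e_c)\bigr).
\]
It is nonnegative for $\xi,\eta\ge0$ and vanishes at the positive point $(\alpha,\beta)$. So it equals $\gamma(\beta\xi-\alpha\eta)^2$ for some $\gamma\ge0$. Evaluating at $(1,0)$, $(0,1)$ and $(1,-1)$, we get
\[
\tau_{ab}=\gamma\beta^2=\gamma w_c^2,\qquad\tau_{ac}=\gamma\alpha^2=\gamma w_b^2,\qquad\tau_{bc}=\gamma(\alpha+\beta)^2=\gamma w_a^2 .
\]
If $\gamma=0$, then $\w\w^T\in\cone_{Y_0}$. If $\gamma>0$, then $\w$ fits $(Y_1,\tau)$.

Let $f=\spf(Y_1)\ge1$. By (\ref{eq:fit}) and the induction hypothesis,
\[
\cpr(C)\le1+\cpr(C')\le|Y|-(f-1)-\sqrt{|Y_0\cap P|/2}.
\]
Since $u_0v_0\in Y_1\setminus P$, (\ref{eq:forest}) gives
\[
|Y_1\cap P|\le\tfrac12f(f+1)-1=\tfrac12(f-1)(f+2)\le2(f-1)^2 .
\]
Thus $f-1\ge\sqrt{|Y_1\cap P|/2}$, and (\ref{eq:induct}) follows from the subadditivity of the square root.

\medskip
\noindent{\bf Step 4: conclusion.}
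Split a cp-decomposition of $A'$ as $A'=B+C$, where $B$ collects the zeros of type (iii) and $C\in\cone_{Z\cup P}$. The zeros of type (iii) fit $(R,\tau)$ with $\tau_{uv}=1-m_{uv}^2$, and $\spf(R)\ge\sqrt{|R|}$ by (\ref{eq:forest}). By (\ref{eq:fit}) and (\ref{eq:induct}),
\[
\cpr(A')\le3t^2-\sqrt{|R|}-\sqrt{|P|/2}\le3t^2-\sqrt{|R\cup P|/2}.
\]
Since $M$ is $K$-copositive, no triangle has all its edges in $Z$. The graph $K$ has $t^3$ triangles, and each edge lies in $t$ of them. Hence $|R\cup P|\ge t^2$, and the lemma follows.
\end{proof}

\subsection{Completion of the proofs}

Let $H$ be a locally linear graph with $N$ vertices and $h\ge1$ triangles. Form $H^{(t)}$ by replacing each vertex with $t$ independent copies, and each edge with a complete bipartite graph. Then $H^{(t)}$ has $Nt$ vertices and $3ht^2$ edges, and each edge lies in exactly $t$ triangles.

Every clique of $H^{(t)}$ with at least two vertices lies in one of the $h$ copies of $K_{t,t,t}$ that come from the triangles of $H$. Given a matrix in $\cp(H^{(t)})$, group the terms of a cp-decomposition according to these copies, and apply Lemma \ref{lem:tripartite} to each group. The diagonal matrices so obtained, together with the terms supported on single vertices, add up to one diagonal matrix, whose cp-rank is at most $Nt$. Since cp-ranks are integers,
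\begin{equation}\label{eq:blowup}
\cpr(H^{(t)})\le3ht^2-h\left\lceil t/\sqrt2\,\right\rceil+Nt .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local}{\rm(b)}]
By Proposition \ref{pro:RS}(a), for every large $N$ we may choose $H$ with $h\ge10N$. For $G=H^{(t)}$, (\ref{eq:blowup}) gives
\[
|E(G)|-\cpr(G)\ge\left(\frac1{\sqrt2}-\frac1{10}\right)ht\ge\frac35\,ht=\frac{|E(G)|}{5t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
For the left inequality, apply (\ref{eq:blowup}) with $t=1$, $N=n$ and $h=\rs(n)$.

For the right inequality, let $G$ have $n$ vertices. Put $y=n^2/\rs(n)\ge6$ and $r=\lceil y\rceil\le y^2$. Since $|E(G)|\le n^2$ and $\ell(G)\le\rs(n)$, Corollary \ref{cor:ell} gives
\[
|E(G)|-\cpr(G)\le\rs(n)\Bigl(4+\exp\bigl(2c_1\sqrt{2\log y}\,\bigr)\Bigr).
\]
In the other direction, $\cpr(G)-|E(G)|\le n\le5\rs(n)$, by (\ref{eq:upper}) and because $\rs(n)\ge\lfloor n/3\rfloor$. Both bounds are at most $\rs(n)\exp(c\sqrt{\log y})$ for a suitable absolute constant $c$.

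This last quantity equals $n^2y^{-1}\exp(c\sqrt{\log y})$. It is $o(n^2)$, since $y\to\infty$ by Proposition \ref{pro:RS}(b). Finally, $\rs(n)-n=n^{2-o(1)}$ by Proposition \ref{pro:RS}(a).
\end{proof}

We end with the consequences announced in the introduction. The first shows that, outside a window of width $o(n^2)$, the number of edges alone decides whether a graph obeys the DJL bound. It is immediate from Theorem \ref{thm:global} and (\ref{eq:upper}).

\begin{corollary}
Let $\varepsilon>0$, and let $n$ be sufficiently large in terms of $\varepsilon$. Every graph with $n$ vertices and at least $(\frac14+\varepsilon)n^2$ edges is the graph of a completely positive matrix of cp-rank greater than $n^2/4$. No graph with $n$ vertices and at most $n^2/4-n$ edges has this property.
\end{corollary}

The second describes, up to $o(n^2)$, when the lower bound of \cite{SMgraph} is attained.

\begin{corollary}
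For each $n$, let $G_n$ be a graph on $n$ vertices. Then $\cpr(G_n)=\tf(G_n)+o(n^2)$ if and only if $G_n$ has $o(n^3)$ triangles.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:global}, the first condition says that $G_n$ can be made triangle free by deleting $o(n^2)$ edges. This implies the second condition, since an edge lies in fewer than $n$ triangles. The converse is Proposition \ref{pro:RS}(c).
\end{proof}

The third gives two classes of graphs for which the error is linear.

\begin{corollary}
Let $G$ be a graph on $n$ vertices. If $G$ is chordal, then $\cpr(G)$ differs from $|E(G)|$ by at most $13n$. If $G$ has minimum degree at least $(\frac12+\varepsilon)n$, where $\varepsilon>0$, then they differ by at most $4n/\varepsilon$.
\end{corollary}

\begin{proof}
By (\ref{eq:upper}), only the lower bounds need proof, and we use Theorem \ref{thm:local}(a). A chordal graph can be taken apart by repeatedly deleting a vertex whose neighbors are pairwise adjacent. If that vertex has degree $d\ge1$ when it is deleted, then each of its $d$ edges has $t(e)+1\ge d$. So the sum in Theorem \ref{thm:local}(a) is at most $n$. Under the degree condition every edge has $t(e)\ge2\varepsilon n$, and the sum is at most $n/(4\varepsilon)$.
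\end{proof}

\end{document}
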